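# Jacobian-free training of non-contractive Deep Equilibrium models: Bayes risk bounds for Gaussian and Poisson imaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep Equilibrium Models (DEQs) are often trained by Jacobian-Free Backpropagation (JFB), whose convergence theory relies on contraction. We analyze JFB for layers that take a projected mirror step on a data term plus a learned non-convex regularizer. No contraction is assumed, and the forward pass may return any equilibrium. The regularizer is a two-layer Softplus network in the lazy regime. It is trained on independent samples with the Bregman divergence of the layer as loss, and the projection is ignored in the backward pass. Our results hold for every prior on a box, on average over the training iterates, as sample size and width tend to infinity. Under Gaussian noise, the reconstruction converges to the posterior mean for every linear forward operator. Under Poisson noise this can fail. However, if the mean counts lie in $[\lambda,\kappa\lambda]$ on the box, with $\lambda\ge2$, the limiting Kullback–Leibler prediction risk is at most $1+\delta$ times the Bayes risk for a fraction $1-\delta$ of the photons. The remainder is $C\delta^{-2}\lambda e^{-c\delta^6\lambda}$ per detector, with constants depending only on $\kappa$. We also prove bounds in image space and, for injective operators, a version that needs no ground truth.

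## 1 Introduction

In microscopy, astronomy and emission tomography, an image is observed through photon counts. The usual model is
$$
Y\sim\operatorname{Poiss}(\alpha AX),\tag{1.1}
$$
where $X\in\mathbb R^n$ is the image, $A\in\mathbb R^{m\times n}_{\ge0}$ is the forward operator and $\alpha>0$ is the exposure. Up to a function of the data, the negative log-likelihood is $\mathrm{KL}(y,\alpha Ax)$, where
$$
\mathrm{KL}(y,z)=\sum_{i=1}^m k(y_i,z_i),\qquad k(y,t)=y\log\frac yt-y+t .
$$

A DEQ [2] reconstructs $X$ as a fixed point of a trainable layer. The imaging models of [3] use contractive layers, while those of [4] minimize an explicit learned functional. For (1.1), Daniele, Villa, Vaiter and Calatroni [1] proposed DEQ-MD. Its layer is a step of Mirror Descent with Burg's entropy [5], applied to $\mathrm{KL}+R_\theta$ with a non-convex network $R_\theta$. Recent variants add inertia [6] or treat Gamma noise [7].

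The analysis in [1] concerns the forward pass at fixed weights. The weights are found by JFB [8], which differentiates a single application of the layer and therefore does not compute the gradient of the loss. The descent theorem of [8] requires a contraction and a bound on a condition number. The error estimates of [9] require a contraction too. Gelphman et al. [10] recently proved convergence of stochastic JFB to stationarity in optimal control, under contraction, conditioning and variance assumptions. Global convergence results such as [11] concern the training error of contractive models with exact gradients. Both [1] and [10] leave the non-contractive case open, and [1] also asks for training without ground truth.

There is a second question: how good is the reconstruction that training finds? For Gaussian noise, the posterior mean minimizes the data term plus a suitable regularizer [12, 13]. Gribonval and Nikolova [14] extend this to other models and ask about Poisson noise with a KL data term. These are existence results, and they do not say whether a training algorithm reaches such a regularizer.

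Without contraction, the equilibrium can jump as the weights move, so there may be no gradient with which to compare JFB. We use a different description of the algorithm. When the loss matches the geometry of the layer, JFB is exact online gradient ascent on an auxiliary function that is non-positive at every equilibrium.

**Contribution.** Section 2 describes the training scheme: stochastic JFB with the matched loss, a wide two-layer regularizer, and a box constraint that is ignored in the backward pass. Section 3 contains the main results. They are asymptotic in sample size and width, and they hold for every prior on the box and every rule for choosing among equilibria.

We first show that every limit of training is itself a posterior mean, for the true prior and a modified observation model. For Gaussian noise we deduce that JFB learns the Bayes estimator (Theorem 3.6). For Poisson noise, with mean counts in $[\lambda,\kappa\lambda]$, we bound the relative entropy between the two models. This gives Theorem 3.8, which compares trained DEQ-MD with the Bayes estimator and with every Lipschitz reconstruction method. Its constants depend only on $\kappa$, and it is informative when $\lambda$ is large. To our knowledge, these are the first guarantees of statistical optimality for JFB training of non-contractive DEQs.

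Section 4 removes the need for ground truth when $A$ is injective, and gives an exact result for Poisson denoising with a logarithmic loss. It also shows that exact recovery of the Poisson posterior mean can fail, and that an unmatched loss can make JFB unstable.

Several ingredients are known. The regret estimate is Zinkevich's [15]. Its use with a surrogate gradient follows the Isotron and GLM-tron [16, 17], and the linearization is that of lazy training [18]. Enforcing calibration against test functions and deducing loss guarantees are themes of defensive forecasting [19] and omniprediction [20, 21]. The main new steps are the coupling of Proposition 3.4 and the entropy estimate of Proposition 3.7.

Appendix A collects the probabilistic tools, and Appendix B contains the longer proofs.

## 2 Deep Equilibrium Models with explicit regularization

Let $Q=[a,b]^n$ and let $X$ have an arbitrary law $\pi$ on $Q$. We write $d_\pi$ for the diameter of the support of $\pi$, $\pi_y$ for the posterior law, and $\bar x(y)=\mathbb E[X\mid Y=y]$. Norms are Euclidean, and $\|U\|_{L^2}=(\mathbb E\|U\|^2)^{1/2}$. The space $C^1(Q)$ consists of restrictions of $C^1$ functions on $\mathbb R^n$.

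### 2.1 Gaussian and Poisson cases

Each noise model comes with a data term $\mathcal D$ and a Bregman potential $h$.

* **Gaussian case.** The matrix $A\in\mathbb R^{m\times n}$ is arbitrary and $Y\sim\mathcal N(AX,\sigma^2I)$ with $\sigma>0$. We take $\mathcal D(x;y)=\|Ax-y\|^2/(2\sigma^2)$ and $h(x)=\|x\|^2/2$.
* **Poisson case.** The data follow (1.1), $A$ has no zero row, and $a>0$. We take $\mathcal D(x;y)=\mathrm{KL}(y,\alpha Ax)$ and $h(x)=-\sum_j\log x_j$. We fix $\lambda>0$ and $\kappa\ge1$ such that
$$
\lambda\le(\alpha Ax)_i\le\kappa\lambda\qquad\text{for all }x\in Q\text{ and all }i.\tag{2.1}
$$

In both cases $y\mapsto\pi_y$ is weakly continuous, and $\nabla\mathcal D(x;y)=O(1+\|y\|)$ uniformly on $Q$. Gradients without a subscript are taken in $x$.

Put $F_\theta=\mathcal D+R_\theta$ and $D_h(u,x)=h(u)-h(x)-\langle\nabla h(x),u-x\rangle$. The layer is
$$
f_\theta(x;y)=\operatorname*{argmin}_{u\in Q}\ \langle\nabla F_\theta(x;y),u\rangle+\frac1\tau D_h(u,x).\tag{2.2}
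$$
In the Poisson case, this is the DEQ-MD layer of [1] on a box with a positive lower bound.

### 2.2 Forward pass

**Definition 2.1 (Forward rule).** A forward rule with tolerance $\eta\ge0$ is a measurable, possibly randomized map $(\theta,y)\mapsto\hat x\in Q$ such that
$$
\max_{u\in Q}\ \langle\nabla F_\theta(\hat x;y),\hat x-u\rangle\le\eta.\tag{2.3}
$$

The points satisfying (2.3) with $\eta=0$ are exactly the fixed points of (2.2). A rule may return saddle points or local maxima, and it need not be continuous.

Iterating the layer provides such a rule for every $\eta>0$. By the optimality condition in (2.2), the left side of (2.3) at a point $x$ is at most
$$
\big(\|\nabla F_\theta(x;y)\|+\tau^{-1}\operatorname{Lip}(\nabla h|_Q)\operatorname{diam}Q\big)\,\|f_\theta(x;y)-x\|.
$$
For smooth $R_\theta$ and small $\tau$, the descent lemma shows that the last factor tends to zero along the iterates.

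### 2.3 Backward pass

Let $B_\theta(x)=\partial_\theta\nabla R_\theta(x)$. At an interior fixed point $x$ we have $\partial_\theta f_\theta=-\tau\,\nabla^2h(x)^{-1}B_\theta(x)$. We use the *matched loss* $\ell(x,x^*)=D_h(x^*,x)$. It is the square loss in the Gaussian case and the Itakura–Saito loss in the Poisson case. Since $\nabla\ell=\nabla^2h(x)(x-x^*)$, the JFB gradient is
$$
(\partial_\theta f_\theta)^\top\nabla\ell=-\tau B_\theta(x)^\top(x-x^*).\tag{2.4}
$$
We use (2.4) at every output of the forward rule, including those on the boundary of $Q$, and we absorb $\tau$ into the learning rate.

Let $(X_t,Y_t,\tilde X_t)$, $t=1,\dots,N$, be independent copies of $(X,Y,\tilde X)$. The label $\tilde X$ is square integrable and satisfies
$$
\mathbb E[\tilde X\mid X,Y]=X.\tag{2.5}
$$
Supervised training corresponds to $\tilde X=X$. Let $\Theta$ be the closed ball of radius $\rho$ around the initial weights $\theta_1$. Training consists of the steps
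$$
\hat x_t=\hat x(\theta_t,Y_t),\qquad
\theta_{t+1}=\Pi_\Theta\big(\theta_t+\gamma B_{\theta_t}(\hat x_t)^\top(\hat x_t-\tilde X_t)\big).\tag{JFB}
$$

We denote by $(X,Y,\hat x^N)$ the triple $(X_t,Y_t,\hat x_t)$ at an independent, uniformly drawn index $t\le N$. Since $(X_t,Y_t)$ is independent of $\theta_t$, any risk of $\hat x^N$ is the expected *test* risk of $\theta_t$ under the same forward rule, averaged over $t$. The best of these weights does at least as well.

**Remark 2.2 (The projection).** The convention on the boundary can be avoided by adding the barrier $-\mu\sum_j\log((x_j-a)(b-x_j))$ to $F_\theta$. Its critical points are then interior, so (2.4) is the literal JFB gradient. They satisfy (2.3) for the original $F_\theta$ with $\eta=n\mu$.

### 2.4 Deep regularization: parameterization

With $\operatorname{sp}(t)=\log(1+e^t)$, we take
$$
R_\theta(x)=\frac1{\sqrt M}\sum_{j=1}^Mc_j\operatorname{sp}\big(\langle w_j,(x,1)\rangle\big),\qquad\theta=(c_j,w_j)_{j\le M}.\tag{2.6}
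$$
Both layers are trained, with no sign constraint.

**Assumption 2.3 (Training regime).** The regularizer is (2.6). Initially $c_j=0$, and the $w_j$ are the first $M$ terms of a fixed sequence in the unit ball of $\mathbb R^{n+1}$ whose empirical measures converge weakly to the uniform law. The parameters depend on $N$ in such a way that
$$
\eta\to0,\qquad\gamma\to0,\qquad\rho\to\infty,\qquad\frac{\rho^2}{\gamma N}\to0,\qquad\frac{\rho^8}{M}\to0 .
$$
For each $N$, the forward rule with tolerance $\eta$ is arbitrary.

Independent uniform draws give such a sequence almost surely. One admissible schedule is $\eta=\gamma=N^{-1/2}$, $\rho=\log N$ and $M=N$.

## 3 Convergence theory

### 3.1 A regret bound for JFB

The first result applies to any parameterization.

**Proposition 3.1.** Suppose that, for every $x\in Q$, the map $\theta\mapsto B_\theta(x)$ is bounded by $L_0$ and is $L_1$-Lipschitz on $\Theta$, in operator norm. Let $V^2=\mathbb E\max_{x\in Q}\|x-\tilde X\|^2$. Then, for every $\theta\in\Theta$,
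$$
\mathbb E\langle\nabla F_\theta(\hat x^N;Y),\hat x^N-X\rangle\le e_N:=\eta+\frac{\rho^2}{2\gamma N}+\frac{\gamma L_0^2V^2}2+2L_1\rho^2\operatorname{diam}Q.\tag{3.1}
$$

*Proof.* Define $l_t(\theta)=\langle\nabla F_\theta(\hat x_t;Y_t),\hat x_t-X_t\rangle$, with $\hat x_t$ held fixed. Since $X_t\in Q$, condition (2.3) gives $l_t(\theta_t)\le\eta$. By Taylor's formula,
$$
l_t(\theta)\le\eta+\langle\nabla_\theta l_t(\theta_t),\theta-\theta_t\rangle+2L_1\rho^2\operatorname{diam}Q .
$$
Let $g_t=B_{\theta_t}(\hat x_t)^\top(\hat x_t-\tilde X_t)$. By (2.5), its conditional mean given $(\theta_t,X_t,Y_t,\hat x_t)$ is $\nabla_\theta l_t(\theta_t)$. The projection is non-expansive, so
$$
\langle g_t,\theta-\theta_t\rangle\le\frac{\|\theta-\theta_t\|^2-\|\theta-\theta_{t+1}\|^2}{2\gamma}+\frac\gamma2\|g_t\|^2 .
$$
Take expectations and average over $t$. ∎

For a wide network, (3.1) can be tested against essentially every regularizer. This leads to the following notion.

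**Definition 3.2 (Balanced estimator).** A random point $\hat x\in Q$, conditionally independent of $X$ given $Y$, is *balanced* if
$$
\mathbb E\langle\nabla g(\hat x),\hat x-X\rangle=0\quad\text{for all }g\in C^1(Q),\tag{B1}
$$
$$
\mathbb E\langle\nabla\mathcal D(\hat x;Y),\hat x-X\rangle\le0.\tag{B2}
$$

**Proposition 3.3 (Limits of training).** Under Assumption 2.3, the laws of $(X,Y,\hat x^N)$ are tight. Every weak limit point is the law of a triple $(X,Y,\hat x)$ with $\hat x$ balanced.

*Proof.* See Appendix B.1. ∎

### 3.2 Balanced estimators are posterior means

The posterior mean is characterized by the orthogonality of its error to all functions of $Y$. Balance gives far fewer conditions: (B1) tests only gradient fields evaluated at $\hat x$, and (B2) is one scalar inequality. The next result extracts from (B1) a second image $X'$, distributed according to the true prior, whose conditional mean is $\hat x$.

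**Proposition 3.4 (Coupling).** Let $\hat x\in Q$ be conditionally independent of $X$ given $Y$, and suppose that (B1) holds. On an extension of the probability space there is a pair $(X',Y')$, with the same law as $(X,Y)$, such that:

1. $X'\to Y'\to(\hat x,Y)\to X$ is a Markov chain;
2. $\mathbb E[X'\mid\hat x,Y,X]=\hat x$;
3. for every $\varphi\in C^1(Q\times Q)$, with $\nabla_1$ the gradient in the first argument,
$$
\mathbb E\big[\varphi(\hat x,X')-\varphi(\hat x,X)\big]=\mathbb E\langle\nabla_1\varphi(\hat x,X'),X-\hat x\rangle .
$$

*Proof.* See Appendix B.2. ∎

Item 2 gives a martingale coupling, as in Strassen's theorem [22]. Item 3 is the additional property needed for Poisson noise.

We measure how well $X'$ explains the data by
$$
J=\mathbb E\big[\mathcal D(X';Y)-\mathcal D(X;Y)\big].
$$
Relative entropy is denoted by $H(\cdot\,\|\,\cdot)$.

**Corollary 3.5.** In the setting of Proposition 3.4,
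$$
H\big(\operatorname{law}(X',Y)\,\|\,\operatorname{law}(X,Y)\big)\le J,\qquad
\mathbb E\|\hat x-\bar x(Y)\|^2\le\tfrac12d_\pi^2J.\tag{3.2}
$$
Moreover, for every convex $g\in C^1(Q)$,
$$
\mathbb E\,D_g(X,\hat x)=\mathbb E\,D_g(X',\hat x).\tag{3.3}
$$

*Proof.* See Appendix B.3. ∎

### 3.3 Gaussian case

**Theorem 3.6 (JFB learns the Bayes estimator).** In the Gaussian case, under Assumption 2.3, for every prior $\pi$ on $Q$ and every $A$,
$$
\lim_{N\to\infty}\mathbb E\|\hat x^N-\bar x(Y)\|^2=0 .
$$

*Proof.* The integrand is bounded and continuous. By Proposition 3.3, it suffices to show that every balanced $\hat x$ equals $\bar x(Y)$ almost surely. The data term has the form
$$
\mathcal D(x;y)=g(x)-\langle S(y),x\rangle+s(y),\tag{3.4}
$$
with $S(y)=A^\top y/\sigma^2$. We use in turn that $X'$ has law $\pi$, item 2 of Proposition 3.4, (B1) and (B2):
$$
J=\mathbb E\langle S(Y),X-X'\rangle=\mathbb E\langle S(Y),X-\hat x\rangle=\mathbb E\langle\nabla\mathcal D(\hat x;Y),\hat x-X\rangle\le0 .
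$$
The claim follows from (3.2). ∎

### 3.4 Poisson case

The KL data term is not of the form (3.4), and Proposition 4.3 will show that $J$ can be positive. Nevertheless, at high counts $J$ is at most a small fraction of the prediction risk, up to an exponentially small term. From now on, $c$ and $C$ denote positive constants that depend only on $\kappa$ and may change from line to line.

**Proposition 3.7 (Entropy estimate).** In the Poisson case with $\lambda\ge2$, let $\hat x$ be balanced and put $r=\mathbb E\,\mathrm{KL}(\alpha AX,\alpha A\hat x)$. Then $r\le\kappa m$, and for every $\varepsilon\in(0,1]$,
$$
J\le C\varepsilon\,r+Cm\lambda e^{-c\varepsilon^2\lambda}.\tag{3.5}
$$

*Proof.* See Appendix B.4. ∎

For $\delta\in(0,1)$, define the Bayes prediction risk for a fraction $1-\delta$ of the photons by
$$
\mathcal B_\delta=\inf_g\ \mathbb E\,\mathrm{KL}\big(\alpha AX,g(Y_\delta)\big),\qquad Y_\delta\sim\operatorname{Poiss}\big((1-\delta)\alpha AX\big).
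$$
The infimum runs over all maps $g:\mathbb N^m\to\mathbb R^m_{>0}$. We can now state the main result.

**Theorem 3.8 (Risk of trained DEQ-MD).** Consider the Poisson case with $\lambda\ge2$, under Assumption 2.3. The following bounds hold for every prior $\pi$ on $Q$.

(i) For every $\delta\in(0,1)$,
$$
\limsup_{N\to\infty}\mathbb E\,\mathrm{KL}(\alpha AX,\alpha A\hat x^N)\le(1+\delta)\,\mathcal B_\delta+C\delta^{-2}m\lambda e^{-c\delta^6\lambda}.
$$

(ii) For every $L$-Lipschitz map $g:\mathbb R^m\to\mathbb R^n$,
$$
\limsup_{N\to\infty}\|X-\hat x^N\|_{L^2}\le\|X-g(Y/\alpha)\|_{L^2}+C\Big(\frac{\log\lambda}\lambda\Big)^{1/4}L\,\|Y/\alpha-AX\|_{L^2}.
$$

(iii) The excess mean squared error satisfies
$$
\limsup_{N\to\infty}\mathbb E\|\hat x^N-\bar x(Y)\|^2\le C\,d_\pi^2\,(1+\mathcal B_{1/2})\sqrt{\frac{\log(m\lambda)}\lambda}.
$$

*Proof.* See Appendix B.5. ∎

**Remark 3.9 (Reading the bounds).** In (i), for large $\lambda$, take $\delta$ to be a large multiple of $(\log\lambda/\lambda)^{1/6}$. The fraction of photons lost then tends to zero, and the remainder per detector is below any prescribed power of $1/\lambda$. This is uniform in $n$, $m$, $\pi$ and all $A$ satisfying (2.1).

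In (ii), $L\|Y/\alpha-AX\|_{L^2}$ is the usual stability bound for the effect of noise on $g$. Trained DEQ-MD matches $g$ up to a vanishing fraction of that bound, again uniformly in the dimensions.

In (iii) there is no restriction on the competitor. Clipping $2Y_{1/2}$ to $[\lambda,\kappa\lambda]^m$ shows that $\mathcal B_{1/2}\le2\kappa m$. For fixed $m$ and $\kappa$, the excess error therefore vanishes as $\lambda\to\infty$, uniformly over priors on $Q$, even if $A$ has a large kernel.

## 4 Extensions and limits

### 4.1 Training without ground truth

The update is affine in the label, so noisy labels can be used, as in [23, 24]. For Poisson data they can be produced by splitting the photons [25].

**Corollary 4.1.** Consider the Poisson case with $\lambda\ge2$ and $A$ injective. Suppose that only measurements $Y^0\sim\operatorname{Poiss}(\alpha_0AX)$ are available, with $\alpha_0>\alpha$. Form $Y$ by keeping each photon independently with probability $\alpha/\alpha_0$, and put
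$$
\tilde X=(\alpha_0-\alpha)^{-1}A^+(Y^0-Y).
$$
Under Assumption 2.3, all conclusions of Theorem 3.8 hold for the model with input $Y$ and label $\tilde X$.

*Proof.* Given $X$, the vectors $Y$ and $Y^0-Y$ are independent and Poisson, with means $\alpha AX$ and $(\alpha_0-\alpha)AX$. Hence $\tilde X$ is square integrable and satisfies (2.5). ∎

The conditioning of $A$ affects the constant $V$ in (3.1), but it does not affect the limiting bounds.

### 4.2 Denoising at any photon count

By [14], the estimator $\mathbb E[\log X\mid Y]$ for Poisson denoising has a variational form. JFB finds this estimator.

**Corollary 4.2.** In the Poisson case, suppose that each row of $A$ has exactly one non-zero entry, as in denoising and inpainting. Train with the loss $\frac12\|\log x-\log x^*\|^2$, that is, replace $\hat x_t-\tilde X_t$ in (JFB) by $\operatorname{diag}(\hat x_t)(\log\hat x_t-\log X_t)$. Under Assumption 2.3, for every $\alpha>0$,
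$$
\mathbb E\big\|\log\hat x^N-\mathbb E[\log X\mid Y]\big\|^2\to0 .
$$

*Proof.* In the variable $u=\log x$, which ranges over a box, the update is (JFB) for the regularizer $R_\theta(e^u)$. The maximum in (2.3) splits into non-negative coordinatewise maxima. Also, $x_j(\log x_j-\log x_j')$ is a multiple of $x_j-x_j'$ by a factor in $(0,b/a]$. The tolerance in the new variable is therefore at most $b\eta/a$.

The derivative bounds and the density statement of Appendix B.1 are preserved by this change of variable. Hence Propositions 3.3 and 3.4 and Corollary 3.5 apply. As a function of $u$, the data term has the form (3.4), and we conclude as in Theorem 3.6. ∎

### 4.3 Two counterexamples

The Poisson bounds must contain an error term if they are to hold for every forward rule.

**Proposition 4.3.** Let $A=I_2$, $Q=[1,4]^2$ and $\alpha>0$, and let $\pi$ be uniform on $\{(1,1),(2,4)\}$. There is $e>0$ such that, for every regularizer $R$, any rule returning global minimizers of $\mathrm{KL}(y,\alpha x)+R(x)$ on $Q$ satisfies $\mathbb E\|\hat x-\bar x(Y)\|^2\ge e$.

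*Proof.* Let $x$ and $x'$ be minimizers for $y$ and $y'$. Adding the two minimality inequalities gives
$$
\langle y-y',\log x-\log x'\rangle\ge0.\tag{4.1}
$$
The posterior mean is $\bar x(y)=(1+p_s,1+3p_s)$, where $s=y_1+2y_2$ and $p_s/(1-p_s)=2^se^{-4\alpha}$. Choose $j$ with $p_{j+5}>2/3$, and take $y=(j,3)$ and $y'=(j+5,0)$. Then
$$
\langle y-y',\log\bar x(y)-\log\bar x(y')\rangle=\int_{p_{j+5}}^{p_{j+6}}\frac{4-6p}{(1+p)(1+3p)}\,dp<0 .
$$
So $(\bar x(y),\bar x(y'))$ lies at a positive distance from the closed set defined by (4.1), which does not depend on $R$. Both observations have positive probability. ∎

The matched loss also matters.

**Example 4.4 (Square loss with Burg's entropy).** Take $A=I_2$, $\alpha=1$ and a single training pair $x^*=y=(1,2)$ in the interior of $Q$. For $\theta\in\mathbb R$, let
$$
R_\theta(x)=\tfrac12(x-x^*)^\top\begin{pmatrix}9&9\\9&19/2\end{pmatrix}(x-x^*)+\theta\langle p,x\rangle,\qquad p=(11,8).
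$$
The energy is strongly convex, and its Hessian at $x^*$ has rows $(10,9)$ and $(9,10)$. Its minimizer is therefore $x=x^*-\theta(2,-1)+O(\theta^2)$. With the matched loss, the update direction is $\langle p,x-x^*\rangle=-14\theta+O(\theta^2)$. With the loss $\frac12\|x-x^*\|^2$, it is
$$
\langle p,\operatorname{diag}(x)^2(x-x^*)\rangle=10\theta+O(\theta^2).
$$
Thus the weight $\theta=0$, which reconstructs $x^*$ exactly, repels JFB under the square loss.

## 5 Conclusions and Outlook

For a layer built from an explicit regularizer and trained with the matched loss, JFB needs neither contraction nor uniqueness or continuity of the equilibrium. In the regime of Assumption 2.3, it attains the Bayes risk under Gaussian noise. Under Poisson noise at high counts, it comes close to the Bayes risk in the sense of Theorem 3.8.

The experiments of [1] use the square loss, Adam, deep convolutional networks and a box touching zero, and our theorems do not cover those choices. Example 4.4 suggests trying the Itakura–Saito loss in that setting. Our constants are not optimized, and we give no rate in $N$ for general priors, so the required sample size may depend strongly on the dimension. General Poisson problems at low counts, and training beyond the lazy regime, remain open.

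## Appendix A. Definitions and results in probability and information theory

We write $I$ for mutual information and $\operatorname{Ent}$ for Shannon entropy. We use the chain rule, data processing, Gibbs' inequality and Pinsker's inequality $\mathrm{TV}^2\le H/2$. We also use the Donsker–Varadhan inequality
$$
\mathbb E_{P'}G\le H(P'\|P)+\log\mathbb E_Pe^G.\tag{A.1}
$$
All of these can be found in [26].

For $y\ge0$ and $t>0$,
$$
\frac{(y-t)^2}{2\max(y,t)}\le k(y,t)\le\frac{(y-t)^2}t.\tag{A.2}
$$
If $U\sim\operatorname{Poiss}(\zeta)$, then for $s>0$,
$$
\mathbb E(U-\zeta)^4=3\zeta^2+\zeta,\qquad\mathbb P(|U-\zeta|>s)\le2\exp\Big(-\frac{s^2}{2(\zeta+s/3)}\Big).\tag{A.3}
$$

**Theorem A.1 ([27]).** Let $\Gamma$ be the standard Gaussian law on $\mathbb R^m$. Every law $\Gamma'$ admits a coupling $W\sim\Gamma$, $W'\sim\Gamma'$ with $\mathbb E\|W-W'\|^2\le2H(\Gamma'\|\Gamma)$.

**Theorem A.2 (Poisson limit of the binomial inequalities in [28]).** Let $U\sim\operatorname{Poiss}(\zeta)$ and $G(t)=\operatorname{sign}(t-\zeta)\sqrt{2k(t,\zeta)}$. Let $\Phi$ be the standard normal distribution function. Then $\mathbb P(U\le j)\le\Phi(G(j+1))$ for integers $j\ge0$, and $\mathbb P(U\le j)\ge\Phi(G(j))$ for integers $j\ge1$.

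These two results give a transport inequality. Minima of vectors are taken coordinatewise.

**Lemma A.3.** Let $\zeta\in(0,\Lambda]^m$ and $P=\operatorname{Poiss}(\zeta)$. Every law $P'$ on $\mathbb N^m$ admits a coupling $U\sim P$, $U'\sim P'$ with
$$
\|U\wedge\Lambda-U'\wedge\Lambda\|_{L^2}\le\sqrt{2\Lambda H(P'\|P)}+2\sqrt m .
$$

*Proof.* Consider one coordinate. We have
$$
k(t,\zeta)=\int_0^{\log(t/\zeta)}s\,\zeta e^s\,ds\le\tfrac12\max(t,\zeta)\log^2(t/\zeta),
$$
so $G'\ge\Lambda^{-1/2}$ on $(0,\Lambda]$. Extend $G^{-1}$ by zero to the left of $G(0)$. Then $G^{-1}\wedge\Lambda$ is $\sqrt\Lambda$-Lipschitz.

The quantile map $q(w)=\min\{j:\mathbb P(U\le j)\ge\Phi(w)\}$ sends the standard normal law to $\operatorname{Poiss}(\zeta)$. By Theorem A.2, $|q-G^{-1}|\le1$.

Now apply these quantile maps in all coordinates, and let $\Gamma'$ have density $(dP'/dP)\circ q$ with respect to $\Gamma$. Then $q$ sends $\Gamma'$ to $P'$, and $H(\Gamma'\|\Gamma)=H(P'\|P)$. Take $U=q(W)$ and $U'=q(W')$, with $(W,W')$ given by Theorem A.1. ∎

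## Appendix B. Proofs of Section 3

### B.1 Proof of Proposition 3.3

**1. The bound $e_N$ tends to zero.** The first three derivatives of $\operatorname{sp}$ are bounded. Hence the first and second derivatives of
$$
(c_j,w_j)\mapsto\nabla\big[c_j\operatorname{sp}(\langle w_j,(x,1)\rangle)\big]
$$
are bounded by $K(1+|c_j|)(1+\|w_j\|)\le K(2+\rho_j)^2$. Here $K$ depends only on $Q$, and $\rho_j$ is the displacement of neuron $j$ from its initial value. On $\Theta$ we have $\sum_j\rho_j^2\le\rho^2$. Since the neurons have disjoint parameters, we may take
$$
L_0^2=8K^2(16+\rho^4/M),\qquad L_1=K(2+\rho)^2/\sqrt M .
$$
Assumption 2.3 now gives $e_N\to0$.

**2. A dense set of test functions.** Let $\mathcal G$ be the linear space of functions
$$
g(x)=\int\psi(w)\operatorname{sp}(\langle w,(x,1)\rangle)\,dw,
$$
where $\psi$ is continuous and $dw$ is the uniform law on the closed unit ball. We show by the classical argument [29] that $\mathcal G$ is dense in $C^1(Q)$.

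By concentrating $\psi$, we see that its closure contains $\operatorname{sp}(\langle w,(x,1)\rangle)$ for $\|w\|<1$. It therefore contains all derivatives of these functions in $w$. At $w=(0,t)$ these include $x^\nu\operatorname{sp}^{(|\nu|)}(t)$ for every multi-index $\nu$. Since $\operatorname{sp}$ is analytic and is not a polynomial, none of its derivatives vanishes identically on $(-1,1)$. So the closure contains all polynomials, which proves density.

Given $g\in\mathcal G$, keep the initial $w_j$ and put $c_j=\psi(w_j)/\sqrt M$. These weights $\theta$ lie within distance $\max|\psi|$ of $\theta_1$, so they belong to $\Theta$ for large $N$. Weak convergence of the empirical measures and equicontinuity give $\nabla R_\theta\to\nabla g$ uniformly on $Q$.

**3. Passage to the limit.** The law of $(X,Y)$ is fixed and $Q$ is compact. This gives tightness, as well as uniform integrability of functions that are $O(1+\|Y\|)$. The conditional law of $X$ given $(\hat x^N,Y)$ is $\pi_Y$. This property passes to weak limits because $y\mapsto\pi_y$ is continuous.

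By (3.1), every limit satisfies
$$
\mathbb E\langle\nabla\mathcal D(\hat x;Y)+\nabla g(\hat x),\hat x-X\rangle\le0
$$
for all $g\in\mathcal G$, and hence for all $g\in C^1(Q)$. Taking $g=0$ gives (B2). Replacing $g$ by $tg$ and letting $t\to\pm\infty$ gives (B1). ∎

### B.2 Proof of Proposition 3.4

Condition (B1) is a stationary continuity equation. We regularize it as in [30, Chapter 8], and then follow its flow for an exponential time.

**1. A measure-preserving flow.** Let $\chi_\epsilon$ be the density of $\mathcal N(0,\epsilon^2I)$. Let $W$ be the sum of $\hat x$ and an independent vector with this density. Define
$$
p(w)=\mathbb E\chi_\epsilon(w-\hat x),\qquad
v(w)=\frac{\mathbb E[(X-\hat x)\chi_\epsilon(w-\hat x)]}{p(w)}=\mathbb E[X-\hat x\mid W=w].
$$
The field $v$ is smooth and bounded, so it has a global flow $(\phi_s)_{s\in\mathbb R}$. Applying (B1) to $g=\chi_\epsilon(w-\cdot)$ gives $\operatorname{div}(pv)=0$. By Liouville's formula, each $\phi_s$ preserves the measure $p(w)\,dw$.

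**2. The coupling for fixed $\epsilon$.** Take a copy $(W',\hat x',Y',X')$ of $(W,\hat x,Y,X)$, and an independent exponential variable $S$ of mean one. Set $W=\phi_S(W')$. Then $W$ has density $p$ and is independent of $S$. Draw $(\hat x,Y,X)$ from its original conditional law given $W$, using fresh randomness.

Both triples have the original law, and
$$
\operatorname{law}(X',X\mid\hat x',Y',\hat x,Y)=\pi_{Y'}\otimes\pi_Y.\tag{B.1}
$$

For a $C^1$ function $f$ with bounded derivative, integration by parts gives
$$
\mathbb Ef(S)-f(0)=\mathbb Ef'(S).\tag{B.2}
$$
Extend $\varphi$ to a compactly supported $C^1$ function. Apply (B.2) to $f(s)=\varphi(\phi_s(W'),X')$, conditionally on $(W',X')$. Since $v(W)=\mathbb E[X-\hat x\mid W,X']$, we obtain
$$
\mathbb E[\varphi(W,X')-\varphi(W',X')]=\mathbb E\langle\nabla_1\varphi(W,X'),X-\hat x\rangle.\tag{B.3}
$$

Next, apply (B.2) to $f(s)=\phi_{-s}(W)$, conditionally on $W$. This gives $\mathbb E[W'-W+v(W')\mid W]=0$. Moreover, $v(W')=\mathbb E[X'-\hat x'\mid W',S]$, and $(\hat x,Y,X)$ is independent of the primed variables given $W$. Therefore, for every bounded continuous $\psi$,
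$$
\mathbb E\big[(X'-\hat x'+W'-W)\,\psi(\hat x,Y,X)\big]=0.\tag{B.4}
$$

**3. The limit.** The joint laws of the two triples are tight, because their marginals are fixed. Take a weak limit along a sequence $\epsilon\to0$.

Property (B.1) persists by continuity of $y\mapsto\pi_y$, and it gives item 1. The differences $W-\hat x$ and $W'-\hat x'$ tend to zero in $L^1$, so (B.4) gives item 2. Finally, (B.3) gives item 3, since $\mathbb E\varphi(\hat x',X')=\mathbb E\varphi(\hat x,X)$. ∎

### B.3 Proof of Corollary 3.5

Let $q$ be the conditional law of $X'$ given $(\hat x,Y)$, and put $\iota(x,y)=\log\frac{d\pi_y}{d\pi}(x)$. This function is $O(1+\|y\|)$, and it equals $-\mathcal D(x;y)$ up to a function of $y$. By item 1 of Proposition 3.4 and data processing,
$$
I(X';\hat x,Y)\le I(X';Y')=I(X;Y)=\mathbb E\,\iota(X,Y).\tag{B.5}
$$
Since $X'$ has law $\pi$, it follows that
$$
\mathbb E\,H(q\|\pi_Y)=I(X';\hat x,Y)-\mathbb E\,\iota(X',Y)\le J .
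$$
Convexity of relative entropy gives the first inequality in (3.2).

The laws $q$ and $\pi_Y$ are carried by the support of $\pi$, and their means are $\hat x$ and $\bar x(Y)$. Thus $\|\hat x-\bar x(Y)\|\le d_\pi\mathrm{TV}(q,\pi_Y)$, and Pinsker's inequality gives the second inequality.

Both sides of (3.3) equal $\mathbb Eg(X)-\mathbb Eg(\hat x)$. For the left side this follows from (B1), and for the right side from item 2 of Proposition 3.4. ∎

### B.4 Proof of Proposition 3.7

Put $z=\alpha A\hat x$, $Z=\alpha AX$ and $Z'=\alpha AX'$, and let
$$
u=Z-z,\qquad v=Z'-z,\qquad\xi=Y-Z .
$$

**1. Two relations.** Condition (B2) reads
$$
\sum_i\mathbb E\,\frac{u_i^2+\xi_iu_i}{z_i}\le0.\tag{B.6}
$$
By Cauchy–Schwarz, $\sum_i\mathbb E[u_i^2/z_i]\le\sum_i\mathbb E[\xi_i^2/z_i]\le\kappa m$. Together with (A.2), this gives $r\le\kappa m$.

Apply item 3 of Proposition 3.4 to $\varphi(x,x')=(\alpha A(x'-x))_i^2/(\alpha Ax)_i$. We get
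$$
\mathbb E\frac{v_i^2-u_i^2}{z_i}=-\mathbb E\Big[\Big(\frac{2v_i}{z_i}+\frac{v_i^2}{z_i^2}\Big)u_i\Big].
$$
The term that is linear in $v_i$ has mean zero, by item 2. Hence
$$
\mathbb E\frac{Z_iv_i^2}{z_i^2}=\mathbb E\frac{u_i^2}{z_i}.\tag{B.7}
$$
In particular $\mathbb Ev_i^2\le\kappa^2\mathbb Eu_i^2$. By (A.2),
$$
\lambda^{-1}\sum_i\mathbb E(u_i^2+v_i^2)\le Cr.\tag{B.8}
$$

**2. A scalar inequality.** We have no pointwise control of $u$ and $v$ at the scale of the noise, so a Taylor expansion alone is not enough. We therefore truncate the likelihood. Let $c_0=1/(20\kappa^2)$ and $T=c_0\varepsilon^2\lambda$, and define
$$
k_T(y,t)=\begin{cases}\min\{k(y,t),T\}&\text{if }y\le2\kappa\lambda,\\ k(y,t)&\text{otherwise.}\end{cases}
$$

**Lemma B.1.** Let $y\ge0$ and $z,Z,Z'\in[\lambda,\kappa\lambda]$ be real numbers, and put $u=Z-z$, $v=Z'-z$ and $\xi=y-Z$. Let $\beta=(y-z)/z$ if $|\xi|\le\varepsilon\lambda/4$ and $|u|\le\varepsilon\lambda$, and let $\beta=0$ otherwise. Define
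$$
E=\frac{u^2}{2z}+\frac{\xi u}z+\frac{Zv^2}{2z^2}-\beta v,\qquad K=(1-c_0)k_T(y,Z')+c_0k(y,Z').
$$
Then
$$
K-k(y,Z)\le E+C\varepsilon\frac{u^2+v^2}\lambda+C\Big(\lambda+\frac{\xi^2}\lambda\Big)\mathbf 1_{\{|\xi|>\varepsilon\lambda/4\}} .
$$

*Proof.* By homogeneity we may take $\lambda=1$. By (A.2),
$$
K\le k(y,Z')\le3(\xi^2+u^2+v^2).
$$
If $|\xi|>\varepsilon/4$, then $E\ge-\xi^2/2$ and $K\le3\xi^2+6\kappa^2$, which is enough.

Suppose now that $|\xi|\le\varepsilon/4$. Then $y\le2\kappa$, and so
$$
K\le T+c_0k(y,Z')\le c_0(2\varepsilon^2+3u^2+3v^2).
$$
There are three cases.

* If $|u|>\varepsilon$, then $\beta=0$ and
$$
E\ge\frac{u^2+v^2}{4\kappa^2}=5c_0(u^2+v^2)\ge K.
$$

* If $|u|\le\varepsilon$ and $|v|>8\kappa^2\varepsilon$, then $|\beta|\le5\varepsilon/4$ and
$$
E\ge-\frac{\varepsilon^2}{32}+\frac{v^2}{2\kappa^2}-\frac54\varepsilon|v|\ge\frac{v^2}{4\kappa^2}=5c_0v^2\ge K.
$$

* If $|u|\le\varepsilon$ and $|v|\le8\kappa^2\varepsilon$, put $\omega(s)=s-\log(1+s)$. The identity $k(y,z+t)=k(y,z)-\beta t+y\,\omega(t/z)$ gives
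$$
E-k(y,Z')+k(y,Z)=\Big[\frac{Zv^2}{2z^2}-y\,\omega\Big(\frac vz\Big)\Big]-\Big[\frac{u^2}{2z}-y\,\omega\Big(\frac uz\Big)\Big].
$$
For $1+s\in[1/\kappa,\kappa]$ we have $|\omega(s)-s^2/2|\le C|s|^3$. Each of $|y-Z|$, $|y-z|$, $|u|$ and $|v|$ is at most $C\varepsilon$. The right side is therefore at most $C\varepsilon(u^2+v^2)$ in absolute value, and we conclude with $K\le k(y,Z')$. ∎

**3. Summation.** Apply the lemma in each coordinate. The bounded multiplier $\beta_i$ depends only on $(\hat x,Y,X)$, so $\mathbb E[\beta_iv_i]=0$. By (B.7), $\sum_i\mathbb EE_i$ then equals the left side of (B.6), and so it is non-positive. By Cauchy–Schwarz and (A.3), the indicator term has mean at most $C\lambda e^{-c\varepsilon^2\lambda}$ in each coordinate. Using (B.8), we obtain
$$
(1-c_0)J_T+c_0J\le C\varepsilon r+Cm\lambda e^{-c\varepsilon^2\lambda},\tag{B.9}
$$
where $J_T=\sum_i\mathbb E[k_T(Y_i,Z_i')-k(Y_i,Z_i)]$.

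**4. The truncated term is almost non-negative.** The Poisson probability of $y$ at mean $t$ equals $e^{-k(y,t)-s(y)}$, where $s(y)=\log(y!\,e^yy^{-y})\ge0$. Hence
$$
\sum_{y\in\mathbb N}e^{-k_T(y,t)-s(y)}\le1+(2\kappa\lambda+1)e^{-T}.
$$
Gibbs' inequality, applied conditionally on $X'$, gives
$$
\sum_i\mathbb E[k_T(Y_i,Z_i')+s(Y_i)]\ge\operatorname{Ent}(Y\mid X')-m(2\kappa\lambda+1)e^{-T}.
$$
All entropies here are finite, because $Y$ has finite mean. By (B.5), $I(X';Y)\le I(X;Y)$. Therefore
$$
\operatorname{Ent}(Y\mid X')\ge\operatorname{Ent}(Y\mid X)=\sum_i\mathbb E[k(Y_i,Z_i)+s(Y_i)].
$$
It follows that $J_T\ge-m(2\kappa\lambda+1)e^{-T}$. Inserting this into (B.9) proves (3.5). ∎

### B.5 Proof of Theorem 3.8

All three risks are obtained by integrating bounded continuous functions. By Proposition 3.3, it suffices to prove the bounds for a balanced $\hat x$. We keep the notation $z,Z,Z',r$ of Appendix B.4.

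**Part (i).** Split $Y=Y^1+Y^2$ by assigning each photon to $Y^2$ with probability $\delta$, using fresh randomness. Given $X$, the two parts are independent and Poisson, with means $(1-\delta)Z$ and $\delta Z$. The infimum defining $\mathcal B_\delta$ is attained at $\mu=\mathbb E[Z\mid Y^1]\in[\lambda,\kappa\lambda]^m$.

Since $z=\mathbb E[Z'\mid\hat x,Y,Y^1]$, identity (3.3) gives
$$
r':=\mathbb E\,\mathrm{KL}(Z',\mu)=\mathbb E\,\mathrm{KL}(Z',z)+\mathbb E\,\mathrm{KL}(z,\mu)\ge r .
$$

For $t\in(0,1]$, define
$$
G(x,y^1,y^2)=\sum_i\Big[t\,l_i\,y_i^2-\delta(\alpha Ax)_i(e^{tl_i}-1)\Big],\qquad l_i=\log\frac{\mu_i(y^1)}{(\alpha Ax)_i},
$$
where the superscripts on $y$ label the two parts. Then $\mathbb Ee^{G(X,Y^1,Y^2)}=1$. Splitting the photons does not change the relative entropy in (3.2), so (A.1) gives $\mathbb EG(X',Y^1,Y^2)\le J$.

Now let $l=\log(\mu/Z')$, so that $|l_i|\le\log\kappa$. The integral form of Taylor's remainder gives $e^{tl_i}-1-tl_i\le\kappa t^2(e^{l_i}-1-l_i)$. Also, $Z_i'(e^{l_i}-1-l_i)=k(Z_i',\mu_i)$. Hence
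$$
t\,\mathbb E\langle l,Y^2-\delta Z'\rangle\le J+\delta\kappa t^2r'.\tag{B.10}
$$

We compute the left side. The vectors $Z$, $Z'$ and $\mu$ have the same mean. Therefore $\mathbb E\langle l,Z'\rangle=-r'$ and $\mathbb E\langle\log Z',Y\rangle=\mathbb E\langle\log Z,Z\rangle-J$. It follows that
$$
\mathbb E\langle l,Y^2\rangle=\delta\,\mathbb E\langle\log\mu,Z\rangle-\delta\,\mathbb E\langle\log Z',Y\rangle=\delta(J-\mathcal B_\delta).
$$
By (3.2), $J\ge0$. So (B.10) with $t=\delta/(4\kappa)$ yields
$$
(1-\delta/4)\,r\le(1-\delta/4)\,r'\le\mathcal B_\delta+4\kappa\delta^{-2}J .
$$
Apply (3.5) with $\varepsilon=\delta^3/(16\kappa C)$, where $C\ge1$ is the constant appearing there. This gives
$$
(1-\delta/2)\,r\le\mathcal B_\delta+C\delta^{-2}m\lambda e^{-c\delta^6\lambda}.
$$
Since $(1-\delta/2)^{-1}\le1+\delta$, part (i) follows.

**Part (ii).** Take $\varepsilon=\min\{1,K\sqrt{\log\lambda/\lambda}\}$ in (3.5), with $K$ large in terms of $\kappa$. Since $r\le\kappa m$, we get
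$$
J\le Cm\sqrt{\log\lambda/\lambda}.\tag{B.11}
$$
By (3.3) and $\hat x=\mathbb E[X'\mid\hat x,Y]$,
$$
\|X-\hat x\|_{L^2}=\|X'-\hat x\|_{L^2}\le\|X'-g(Y/\alpha)\|_{L^2}.
$$

Let $P_x=\operatorname{Poiss}(\alpha Ax)$, and let $P_x'$ be the law of $Y$ given $X'=x$. By (3.2) and the chain rule, $\int H(P_x'\|P_x)\,d\pi(x)\le J$. Put $\Lambda=2\kappa\lambda$ and $e_x(y)=\|x-g((y\wedge\Lambda)/\alpha)\|$. Lemma A.3 gives
$$
\|e_x\|_{L^2(P_x')}\le\|e_x\|_{L^2(P_x)}+\frac L\alpha\Big(2\sqrt{\kappa\lambda H(P_x'\|P_x)}+2\sqrt m\Big).
$$

To remove the truncation, note that $(Y_i-\Lambda)_+\le(Y_i-Z_i)^2/(4\kappa\lambda)$. By (A.3), this gives $\|Y-Y\wedge\Lambda\|_{L^2}\le\sqrt m/2$. Taking $L^2(\pi)$ norms in the previous display, we obtain
$$
\|X'-g(Y/\alpha)\|_{L^2}\le\|X-g(Y/\alpha)\|_{L^2}+\frac L\alpha\big(2\sqrt{\kappa\lambda J}+3\sqrt m\big).
$$
Part (ii) follows from (B.11) and $\|Y/\alpha-AX\|_{L^2}\ge\sqrt{m\lambda}/\alpha$.

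**Part (iii).** Let $\varepsilon=K\sqrt{\log(m\lambda)/\lambda}$, with $K$ large in terms of $\kappa$. If $\varepsilon>1$, the claim follows from $\|\hat x-\bar x(Y)\|\le d_\pi$.

Otherwise $\lambda\ge K^2\log(m\lambda)$, and part (i) with $\delta=1/2$ gives $r\le\frac32\mathcal B_{1/2}+C$. The last term of (3.5) is at most $C/(m\lambda)\le C\varepsilon$. Hence $J\le C\varepsilon(1+\mathcal B_{1/2})$, and (3.2) completes the proof. ∎
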